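\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem*{thm*}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{mydef}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{alg}{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Xs}{\mathcal{X}_\star}
\newcommand{\Ys}{\mathcal{Y}_\star}
\newcommand{\Zs}{\mathcal{Z}_\star}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\aff}{aff}

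\title{On the Cost of Globalizing Local Linear Convergence\\ for Conic Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ding, Lu and Yang showed that, under strict complementarity and quadratic facial violation, restarted operator splitting solves a conic program in $O(\kappa\log(1/\epsilon))$ iterations if it is started near a strictly complementary solution. We determine what it costs to remove the requirement on the starting point. We consider programs with a solution that lies within distance $D$ of the start and at depth $r$ in the relative interior of the optimal set, and whose smoothed gap grows quadratically, with condition number $\kappa$, on a ball of radius $2D$. Every program satisfying the two conditions above has such parameters. For deterministic methods that access the constraint matrix through products and the cone through projections, and in unrestricted dimension, we prove that the worst-case number of oracle calls needed to come within $\epsilon$ of the optimal set is
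\[
\Theta\big(\kappa\,(D/r)^2\log(D/\epsilon)\big),
\]
provided $\kappa\ge10$, $r\le D/2$ and $D/\epsilon\ge300\kappa(D/r)^6$. A distant start therefore multiplies the local complexity, and cannot be accounted for by an initial phase whose length depends only on $\kappa$ and $D/r$. The lower bound uses strictly complementary programs over polyhedral cones. The upper bound is attained by a restarted primal-dual hybrid gradient method that is given the parameters and extrapolates whenever it stalls. If no depth is assumed, the complexity becomes $\kappa D/\epsilon$ up to a logarithmic factor, for $\kappa\ge10$ and $\epsilon\le D/40$.
\end{abstract}

\section{Introduction}
Conic programming contains linear programming (LP), second-order cone programming and semidefinite programming (SDP), and its largest instances are increasingly solved by first-order methods. Let $\bE$ and $\bF$ be Euclidean spaces, $A:\bE\to\bF$ a linear map, and $\cK\subset\bE$ a closed convex cone with dual cone $\cK^*$. We study the program
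\begin{equation}\label{eq:p}\tag{P}
\min\ \ip{c}{x}\quad\text{s.t.}\quad Ax=b,\quad x\in\cK,
\end{equation}
together with its dual
\begin{equation}\label{eq:d}\tag{D}
\max\ -\ip{b}{y}\quad\text{s.t.}\quad s=c+A^\top y\in\cK^*.
\end{equation}
The primal-dual hybrid gradient method (PDHG) \cite{CP} and the alternating direction method of multipliers (ADMM) look for a saddle point of
\begin{equation}\label{eq:pd}\tag{P-D}
\min_{x\in\cK}\max_{y\in\bF}\ L(x,y):=\ip{c}{x}+\ip{Ax-b}{y}.
\end{equation}
They use the cone only through projections, so the same algorithm and the same analysis serve every cone.

The behavior of these methods near a strictly complementary solution is now well understood. Local linear convergence on SDP was proved for ADMM in \cite{KJY} and for PDHG in \cite{Jiang}. Ding, Lu and Yang \cite{DLY} extended it to every cone whose two complementary faces satisfy quadratic facial violation (QFV); see also \cite{Li} for quadratic objectives. They further showed that a restarted Halpern scheme needs $O(\kappa\log(1/\epsilon))$ iterations, where $\kappa$ is a condition number. The main step of their proof is quadratic growth of the smoothed gap of \cite{TFC,Fercoq}. This gap is defined relative to a center, and their growth constant is uniform over the optimal centers \emph{close to} the strictly complementary solution. The growth inequality itself is valid on any compact set. It is the restriction on the center that makes the result local.

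Less is known about other starting points. Kang and Yang \cite{KY1,KY2} describe regions in which splitting methods nearly stall, and such regions occur even when a strictly complementary solution exists. For LP, there are two-phase bounds in which an identification phase, of length independent of $\epsilon$, is followed by convergence at a local rate \cite{LY,Xiong}. Xiong and Freund \cite{XF} bound restarted PDHG on general cones in terms of level-set geometry. For SDP, Ding and Yang \cite{DY} recently obtained global linear convergence from a log-det variant of PDHG that selects a maximally complementary solution; their construction is specific to the semidefinite cone. The classical lower bounds concern either problems with an error bound around the whole optimal set, where the complexity is of order $\kappa\log(1/\epsilon)$ \cite{Nem,AHLL}, or problems with no primal-dual growth assumption \cite{OX}. They do not address the intermediate situation, in which growth is known only for centers well inside the optimal set. This leads to the following question:

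\begin{center}
\textit{How much of the local guarantee $O(\kappa\log(1/\epsilon))$ can a first-order method retain\\ when it is not started near the strictly complementary solution?}
\end{center}

\paragraph{Our contribution} We answer this question up to an absolute constant in the high-accuracy regime. Let $\bar z$ be a solution within distance $D$ of the start. Let $r$ be its depth in the relative interior of the optimal set, and let $\kappa$ be the condition number of the smoothed gap centered at $\bar z$, on the ball of radius $2D$ (Definition~\ref{def:class}).

\begin{thm*}[Informal]
Suppose $\kappa\ge10$, $r\le D/2$, and $\epsilon/D$ is polynomially small in $1/\kappa$ and $r/D$. In unrestricted dimension, the worst-case number of matrix-vector products and cone projections that a deterministic method needs to come within $\epsilon$ of the optimal set is $\Theta(\kappa(D/r)^2\log(D/\epsilon))$.
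\end{thm*}

Table~\ref{tab:summary} compares this with the local result. Our contributions are the following.
\begin{itemize}
\item \textbf{A lower bound for all deterministic first-order methods.} Theorem~\ref{thm:lower} shows that the factor $(D/r)^2$ is unavoidable. The hard programs satisfy strict complementarity and QFV, and have $AA^\top=I$. The bound therefore applies to PDHG and ADMM with any deterministic rule for step sizes, penalties, restarts or extrapolation based on the same oracle. It rules out every dimension-free guarantee of the form $f(\kappa,D/r)+O(\kappa\log(D/\epsilon))$, however large $f$ is.

\item \textbf{A matching method for every cone.} Theorem~\ref{thm:upper} shows that the bound is attained. The method runs restarted PDHG on regularized subproblems, and when progress stalls it repeatedly doubles its displacement. Given $\kappa$, $r$ and $D$, it converges linearly from an arbitrary start on every program that satisfies strict complementarity and QFV.

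\item \textbf{Growth at one center is not enough.} Without a lower bound on the depth, no dimension-free linear rate is possible in this model. The complexity is then $\kappa D/\epsilon$ up to a logarithmic factor. Some uniformity in the center, as established in \cite{DLY}, is thus needed by every such method.
\end{itemize}

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
\textbf{Depth} & \textbf{Upper bound} & \textbf{Lower bound}\\
\midrule
$r$ comparable to $D$ or larger & $\kappa\log(D/\epsilon)$; cf.\ \cite{DLY} & $\kappa\log(D/\epsilon)$; cf.\ \cite{Nem,AHLL}\\
$0<r\le D/2$ & $\kappa(D/r)^2\log(D/\epsilon)$ & $\kappa(D/r)^2\log(D/\epsilon)$\\
$r=0$ & $\kappa D/\epsilon$ & $\kappa D/(\epsilon\log(\kappa D/\epsilon))$\\
\bottomrule
\end{tabular}
\caption{\small Oracle complexity of deterministic methods in unrestricted dimension, up to absolute constants. The lower bounds need $\kappa\ge10$ and small $\epsilon$, as specified in Theorem~\ref{thm:lower}.}
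\label{tab:summary}
\end{table}

We use several known tools. The passage from a chain structure to all deterministic methods is the rotation argument of \cite{Nem,CDHS}. The basic step of our method combines the Halpern estimate of \cite{Lieder} with the extragradient correction of \cite{SS}. The count of $(D/r)^2$ improving steps is the one in the perceptron analysis \cite{Novikoff}. To our knowledge, the hard programs and the doubling procedure are new. The latter produces a perceptron-type step even though the optimal set lies in an unknown affine subspace.

\paragraph{Paper organization} Section~\ref{sec:prelim} defines the problem class and the oracle model, and relates them to the hypotheses of \cite{DLY}. Section~\ref{sec:lower} proves the lower bounds. Section~\ref{sec:upper} presents and analyzes the matching method. Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:prelim}
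In this section, we define the three parameters $\kappa$, $D$ and $r$, show that they exist under strict complementarity and QFV, and fix the model of computation.

\paragraph{Notation} We write $z=(x,y)$. The set of saddle points of \eqref{eq:pd} is $\Zs=\Xs\times\Ys$, and $d(z):=\dist(z,\Zs)$. Norms are Euclidean unless marked otherwise, and $B_r(z)$ is a closed ball. The symbols $\ri$, $\aff$ and $\proj$ denote relative interior, affine hull and projection, and $a_+=\max\{a,0\}$. With $N_\cK$ the normal cone, the mapping
\[
\cF(x,y):=\big(c+A^\top y+N_\cK(x),\ b-Ax\big)
\]
is maximal monotone and has zero set $\Zs$. Multiplying $(A,b,c)$ by a positive scalar does not change $\Zs$, so we assume $\|A\|\le1$ throughout.

\paragraph{Strict complementarity and quadratic facial violation} For $s\in\cK^*$ and $x\in\cK$, let $\cC_s=\cK\cap s^\perp$ and $\cC^*_x=\cK^*\cap x^\perp$. Let $\bar z=(\bar x,\bar y)\in\Zs$ have slack $\bar s=c+A^\top\bar y$. Following \cite{DLY}, we call $\bar z$ \emph{strictly complementary} if $\bar x\in\ri\cC_{\bar s}$ and $\bar s\in\ri\cC^*_{\bar x}$. It satisfies \emph{QFV} if on each compact set there is a constant $C_0$ with
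\[
\dist^2(x,\cC_{\bar s})\le C_0\ip{\bar s}{x}\quad(x\in\cK),\qquad
\dist^2(s,\cC^*_{\bar x})\le C_0\ip{\bar x}{s}\quad(s\in\cK^*).
\]

\paragraph{Smoothed gap} For $\gamma>0$ and $x\in\cK$, the smoothed gap with center $\bar z\in\Zs$ is
\[
G_\gamma(z;\bar z):=\max_{z'\in\cK\times\bF}\ L(x,y')-L(x',y)-\frac\gamma2\|z'-\bar z\|^2,
\]
and it is $+\infty$ for $x\notin\cK$. Maximizing over $y'$, and using $A\bar x=b$ and $\ip{c}{\bar x}=-\ip{b}{\bar y}$, we get $G_\gamma(z;\bar z)=G^P_\gamma(x)+G^D_\gamma(y)$, where
\begin{equation}\label{eq:split}
G^P_\gamma(x)=\ip{\bar s}{x}+\frac{\|Ax-b\|^2}{2\gamma},\qquad
G^D_\gamma(y)=\max_{x'\in\cK}\ -\ip{c+A^\top y}{x'-\bar x}-\frac\gamma2\|x'-\bar x\|^2 .
\end{equation}

\begin{mydef}[Problem class]\label{def:class}
Let $\kappa\ge1$, $D>0$ and $0\le r\le D$, and put $\gamma=1/\kappa$. The class $\cP(\kappa,D,r)$ consists of the programs \eqref{eq:p}, in any dimension and with $\|A\|\le1$, that have a point $\bar z\in\Zs$ with $\|\bar z\|\le D$ such that
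\begin{align}
G_\gamma(z;\bar z)&\ge\frac\gamma2\,d(z)^2\quad\text{for all }z\in B_{2D}(\bar z),\label{eq:growth}\\
B_r(\bar z)\cap\aff\Zs&\subset\Zs.\label{eq:depth}
\end{align}
We call $\bar z$ the \emph{center} and $r$ its \emph{depth}.
\end{mydef}

\begin{rem}[Meaning of the depth]
The depth quantifies strict complementarity. For a strictly complementary pair of an LP, \eqref{eq:depth} holds with $r=\min_i(\bar x_i+\bar s_i)$. For an SDP, it holds with $r=\lambda_{\min}(\bar X+\bar S)$. If the saddle point is unique, it holds for every $r$.
\end{rem}

\begin{prop}[Relation to the local theory]\label{prop:class}
\leavevmode
\begin{enumerate}
\item[(a)] Suppose $\bar z$ is strictly complementary and satisfies QFV. For every positive $D\ge\|\bar z\|$, there are $\kappa\ge1$ and $r>0$ such that the program lies in $\cP(\kappa,D,r)$ with center $\bar z$.
\item[(b)] For a program in $\cP(\kappa,D,r)$, every $z\in B_{2D}(\bar z)$ and $v\in\cF(z)$ satisfy
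\begin{equation}\label{eq:opgrowth}
d(z)^2\le2\kappa\ip{v}{z-\bar z}+\kappa^2\|v\|^2 .
\end{equation}
If moreover $z\in B_{r/2}(\bar z)$, then $d(z)\le5\kappa\|v\|$.
\end{enumerate}
\end{prop}

The proof is in Appendix~\ref{app:class}. The last inequality is metric subregularity on $B_{r/2}(\bar z)$. By \cite[Section 5]{DLY}, restarted Halpern PDHG with step size $1/2$ therefore needs $O(\kappa\log(r/\epsilon))$ iterations, for $\epsilon\le r/2$, from any start within a small constant multiple of $r$ from $\bar z$.

\begin{mydef}[First-order method]
A deterministic first-order method is given $\bE,\bF,b,c$ and the parameters $\kappa,D,r,\epsilon$. In one \emph{oracle call}, it submits any pair $(x,y)$ and receives $Ax$, $A^\top y$ and $\proj_\cK(x)$. Its queries and its output are arbitrary functions of the information received so far. We denote by $\cN(\kappa,D,r,\epsilon)$ the least $N$ for which some such method, using at most $N$ calls, outputs a point $z$ with $d(z)\le\epsilon$ on every program in $\cP(\kappa,D,r)$.
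\end{mydef}

We impose no span or memory restriction. A PDHG step takes three calls. Projections onto $\cK^*$ are available through the Moreau decomposition. If $AA^\top=I$, the linear system in ADMM is trivial, so an ADMM step with any penalty takes $O(1)$ calls.

\section{Lower bounds for first-order methods}\label{sec:lower}
In this section, we prove the main result of the paper.

\begin{thm}[Lower bounds]\label{thm:lower}
Let $\kappa\ge10$ and $D,\epsilon>0$.
\begin{enumerate}
\item[(i)] If $0<r\le D/2$ and $D/\epsilon\ge300\kappa(D/r)^6$, then
\[
\cN(\kappa,D,r,\epsilon)\ge\frac1{480}\,\kappa\Big(\frac Dr\Big)^2\ln\frac D\epsilon .
\]
\item[(ii)] If $\epsilon\le D/40$ and $0\le r\le\sqrt{D\epsilon/\kappa}$, then for an absolute constant $c_0>0$,
\[
\cN(\kappa,D,r,\epsilon)\ge c_0\,\frac{\kappa D/\epsilon}{\ln(\kappa D/\epsilon)} .
\]
\end{enumerate}
Both bounds remain true for the subclass in which $\cK$ is polyhedral, $AA^\top=I$, and the center is strictly complementary and satisfies QFV.
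\end{thm}

\begin{rem}[Scope]
The hard program depends on $\epsilon$ and, through a rotation, on the method. Its dimension is proportional to the bound in case (i), and to $\kappa D/\epsilon$ in case (ii). The theorem does not cover methods that use an explicit description of the cone, such as interior-point methods.
\end{rem}

The construction rests on three ideas. First, the cone contains a chain of inequalities, each of which stays inactive until the preceding variable passes a threshold. A projection then reveals only the next few links, however large the query is. Second, the chain is badly conditioned, but only at scale $\epsilon$. A center that puts a multiplier slightly larger than $\epsilon$ on every link therefore has quadratic growth. Third, the multipliers are tied together in blocks, so that each block adds only one dimension to $\Zs$. Depth $r$ then uses $r^2$ of the budget $D^2$ per block, which allows about $(D/r)^2$ blocks. Within a block, the multipliers may decay by a factor $1-5/\kappa$ per link, which allows about $\kappa\log(1/\epsilon)$ links.

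\subsection{The hard programs}\label{sec:construction}
Fix $\kappa\ge10$ and $0<\epsilon\le D/6$, and let $\gamma=1/\kappa$. The construction has integer parameters $m,\ell\ge1$ and real parameters $\theta\in[5\gamma,1]$, $\eta\in(0,1]$ and $\rho>0$. Put $n=m\ell$ and divide $\{1,\dots,n\}$ into $m$ consecutive blocks of length $\ell$. We call the first index of a block its \emph{head}.

\paragraph{The cone} Let
\[
\delta:=\frac{3\epsilon}{Dn^{3/2}},\qquad h_i:=(2n-i)\delta\quad(0\le i\le n),\qquad h:=(h_1,\dots,h_n).
\]
Note that $\|h\|\le2n^{3/2}\delta=6\epsilon/D\le1$. With the convention $\xi_0:=h_0t$, let $\cK_0$ be the set of $(t,\xi,u)\in\R\times\R^n\times\R^n$ such that, for $i=1,\dots,n$,
\begin{equation}\label{eq:K0}
0\le\xi_i\le h_it,\qquad 0\le u_i\le\eta h_0t,\qquad u_i\ge\eta(\xi_{i-1}-\xi_i-\delta t).
\end{equation}
Let $V:=\{v\in\R^n: v_i\ge0\text{ for every head }i\}$. The variable is $x=(t,\xi,u,v,w)$, and the cone is
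\[
\cK:=\cK_0\times V\times\{0\}^n .
\]

\paragraph{The constraints} Define a bidiagonal matrix $M\in\R^{n\times n}$ by
\[
(M^\top\pi)_i=\begin{cases}\pi_i&\text{if $i$ is a head},\\ \pi_i-(1-\theta)\pi_{i-1}&\text{otherwise.}\end{cases}
\]
Since $\|M-I\|\le1-\theta$, we have $\|M\|\le2$ and $\|M^{-1}\|\le1/\theta$. The matrix $8I-MM^\top$ is tridiagonal and positive definite, so it equals $CC^\top$ for a bidiagonal Cholesky factor $C$. Set
\[
Ax:=\Big(t,\ \tfrac13(u+Mv+Cw)\Big),\qquad b:=(D/2,\,0),\qquad c:=0 .
\]
Then $AA^\top=I$, which is the only purpose of the variable $w$. We write the dual variable as $y=(y_0,\pi)\in\R\times\R^n$.

\paragraph{The center} Let $g_k\in\R^n$ be the unit vector supported on block $k$ that is a positive multiple of $(1,1-\theta,\dots,(1-\theta)^{\ell-1})$ there. The dual cone $V^*$ consists of the nonnegative vectors supported on the heads. Hence
\[
Y:=M^{-\top}V^*=\Big\{\sum_{k=1}^m\lambda_kg_k:\ \lambda\ge0\Big\}\subset\R^n_+ .
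\]
Define
\[
\bar x:=\tfrac D2(1,h,0,0,0),\qquad \bar y:=(0,\bar\pi),\qquad\bar\pi:=\rho\sum_{k=1}^mg_k,\qquad\omega:=\min_i\bar\pi_i .
\]

The next two propositions say that this program is well conditioned at its center, and that the oracle reveals it slowly.

\begin{prop}[Growth and depth]\label{prop:member}
Suppose that
\begin{equation}\label{eq:conditions}
m\rho^2\le\frac{D^2}2,\qquad\eta^2\le n\theta^2,\qquad\omega\ge\frac{135\,\gamma\epsilon\sqrt n}{\eta}.
\end{equation}
Then $\Xs=\{\bar x\}$ and $\Ys=\{0\}\times Y$. The program lies in $\cP(\kappa,D,\rho)$ with center $\bar z=(\bar x,\bar y)$, and $\bar z$ is strictly complementary and satisfies QFV.
\end{prop}

\begin{proof}
Since $h_{i-1}-h_i=\delta$, we have $(t,th,0)\in\cK_0$ for all $t\ge0$. So $\bar x$ is feasible. For $y=(0,\pi)$ with $\pi\in Y$ and for $x\in\cK$,
\begin{equation}\label{eq:dualfeas}
\ip{A^\top y}{x}=\tfrac13\ip{\pi}{u}+\tfrac13\ip{M^\top\pi}{v}\ge\tfrac13\ip{\pi}{u}\ge0 .
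\end{equation}
Thus $y$ is dual feasible, and both objective values are zero. It follows that $\bar x\in\Xs$ and $\{0\}\times Y\subset\Ys$.

\paragraph{Primal growth} Let $x\in\cK$ with $t\le3D$. This includes all $x\in\cK\cap B_{2D}(\bar x)$. Write $Ax-b=(a,f)$, so that $a=t-D/2$ and $3f=u+Mv$. Put
\[
\zeta_i:=h_it-\xi_i,\qquad \mu:=\frac{nh_0t\,\|u\|_1}{\eta}\le\frac{18\epsilon\sqrt n}{\eta}\|u\|_1 .
\]
By \eqref{eq:K0}, we have $\zeta_0=0$, $0\le\zeta_i\le h_0t$ and $\zeta_i-\zeta_{i-1}\le u_i/\eta$. Hence $\zeta_i\le\|u\|_1/\eta$, and
\[
\|\zeta\|^2\le\mu,\qquad \|u\|^2\le\eta h_0t\|u\|_1=\frac{\eta^2}{n}\mu\le\theta^2\mu .
\]
Next, $\xi-\frac D2h=ah-\zeta$ and $v=M^{-1}(3f-u)$. Therefore
\begin{align*}
\|x-\bar x\|^2&=a^2+\|ah-\zeta\|^2+\|u\|^2+\|v\|^2\\
&\le a^2+(2a^2+2\mu)+\mu+\Big(\frac{18\|f\|^2}{\theta^2}+2\mu\Big)
\le\frac{18}{\theta^2}\|Ax-b\|^2+5\mu .
\end{align*}
Using $\theta\ge5\gamma$, then the last condition in \eqref{eq:conditions}, and then \eqref{eq:dualfeas}, we obtain
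\begin{equation}\label{eq:pg}
\frac\gamma2\|x-\bar x\|^2\le\frac{\|Ax-b\|^2}{2\gamma}+\frac{45\gamma\epsilon\sqrt n}{\eta}\|u\|_1
\le\frac{\|Ax-b\|^2}{2\gamma}+\frac\omega3\|u\|_1\le G^P_\gamma(x).
\end{equation}

\paragraph{Dual growth} Let $y=(y_0,\pi)$ with $|y_0|\le2D$. This includes all $y\in B_{2D}(\bar y)$. Put $\hat v:=\proj_V(-M^\top\pi)$. The Moreau decomposition gives
\[
\ip{-M^\top\pi}{\hat v}=\|\hat v\|^2,\qquad\|\hat v\|=\dist(M^\top\pi,V^*)\ge\theta\dist(\pi,Y).
\]
In \eqref{eq:split}, choose
\[
x':=\bar x-2\gamma y_0(1,h,0,0,0)+\frac1{3\gamma}(0,0,0,\hat v,0).
\]
This point is in $\cK$, because $2\gamma|y_0|\le D/2$. Since $\|h\|\le1$, we get
\begin{equation}\label{eq:dg}
G^D_\gamma(y)\ge2\gamma y_0^2+\frac{\|\hat v\|^2}{9\gamma}-4\gamma^3y_0^2-\frac{\|\hat v\|^2}{18\gamma}
\ge\gamma\big(y_0^2+\dist^2(\pi,Y)\big).
\end{equation}
Adding \eqref{eq:pg} and \eqref{eq:dg} proves \eqref{eq:growth}.

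\paragraph{Optimal set and depth} Every optimal pair has $t=D/2$, $y_0=0$ and $G^P_\gamma(x)=G^D_\gamma(y)=0$. So \eqref{eq:pg} and \eqref{eq:dg} show that there are no optimal solutions other than those found above. The vectors $g_k$ are orthonormal, so \eqref{eq:depth} holds with radius $\rho$. Also, $\|\bar z\|^2=\frac{D^2}4(1+\|h\|^2)+m\rho^2\le D^2$.

\paragraph{Strict complementarity and QFV} The cones $\cK$ and $\cK^*$ are polyhedral, so QFV follows from Hoffman's error bound \cite{Hoffman}. The Goldman--Tucker theorem \cite{GT}, applied to an inequality description of $\cK$, gives a strictly complementary pair $\hat z$ with slack $\hat s$. All optimal $x$ lie in $\cC_{\hat s}$, and all optimal slacks lie in $\cC^*_{\hat x}$. Since $\bar z\in\ri\Zs$, it is a convex combination of $\hat z$, with positive weight, and another optimal pair. Hence $\bar x\in\ri\cC_{\hat s}$ and $\bar s\in\ri\cC^*_{\hat x}$. Two vectors in the relative interior of the same face expose the same face of the dual cone. Thus $\cC_{\bar s}=\cC_{\hat s}$ and $\cC^*_{\bar x}=\cC^*_{\hat x}$, and $\bar z$ is strictly complementary.
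\end{proof}

For $j\ge0$, define the subspaces
\[
\bE_j:=\{x:\ \xi_i=u_i=v_i=w_i=0\text{ for }i>j\},\qquad\bF_j:=\{y:\ \pi_i=0\text{ for }i>j\}.
\]

\begin{prop}[Slow propagation]\label{prop:chain}
Let $\chi:=\eta^2/(1+\eta^2)$, and let $\nu\ge1$ be an integer with $\chi^\nu\le1/(2n)$. Then, for all $j\ge0$,
\begin{equation}\label{eq:chain}
A\bE_j\subset\bF_{j+\nu},\qquad A^\top\bF_j\subset\bE_{j+\nu},\qquad\proj_\cK(\bE_j)\subset\bE_{j+\nu}.
\end{equation}
\end{prop}

\begin{proof}
The first two inclusions hold because $M$ and $C$ are bidiagonal. The projections onto $V$ and $\{0\}^n$ preserve zero coordinates. It remains to consider the projection $(t,\xi,u)$ onto $\cK_0$ of a point whose $\xi$- and $u$-coordinates vanish beyond index $j$.

Fix $i>j$. The coordinate $u_i$ takes its smallest feasible value, so
\begin{equation}\label{eq:ui}
u_i=\eta(\xi_{i-1}-\xi_i-\delta t)_+ .
\end{equation}
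Suppose $\xi_i>0$. Then $t>0$, and \eqref{eq:ui} gives $u_i<\eta h_0t$. So replacing $(\xi_i,u_i)$ by $(\xi_i-\sigma,u_i+\eta\sigma)$ preserves \eqref{eq:K0} for small $\sigma>0$. This change cannot decrease $\xi_i^2+u_i^2$, and therefore $\xi_i\le\eta u_i$. Together with \eqref{eq:ui}, this yields
\begin{equation}\label{eq:decay}
\xi_i\le\chi(\xi_{i-1}-\delta t)_+ ,
\end{equation}
which is also true when $\xi_i=0$. We may assume $j+\nu<n$. Since $\xi_j\le2n\delta t$, inequality \eqref{eq:decay} gives $\xi_{j+\nu}\le2n\chi^\nu\delta t\le\delta t$. By \eqref{eq:ui} and \eqref{eq:decay}, it follows that $\xi_i=u_i=0$ for all $i>j+\nu$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
We first turn Proposition~\ref{prop:chain} into a statement about arbitrary deterministic methods.

\begin{lem}[Rotation]\label{lem:rotation}
Assume the hypotheses of Propositions~\ref{prop:member} and~\ref{prop:chain}. Then $\cN(\kappa,D,r,\epsilon)>n/(2\nu)$ for every $r\le\rho$. This holds already for programs of dimension $O(n)$ in the subclass described in Theorem~\ref{thm:lower}.
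\end{lem}

\begin{proof}
Consider a method that makes at most $N=\lfloor n/(2\nu)\rfloor$ calls.

\paragraph{Padding} Append $3N+2$ free variables $x''$ and the constraints $x''=0$, with multipliers $y''$. The optimal values of $x''$ and $y''$ are zero, and the smoothed gap increases by $(\|x''\|^2+\|y''\|^2)/(2\gamma)$. So the padded program still lies in $\cP(\kappa,D,\rho)$ and in the stated subclass. Include the new coordinates in every $\bE_j$ and $\bF_j$. Then \eqref{eq:chain} remains true, and $\bE_0$ and $\bF_0$ have dimension at least $3N+2$.

For orthogonal maps $U$ of $\bE$ and $W$ of $\bF$ with $Wb=b$, the program with data $(W^\top AU,b,0,U^\top\cK)$ is isometric to the padded one. It therefore lies in the same class and subclass. We choose $U$ and $W$ while the method runs.

\paragraph{Answering the calls} We maintain linear isometries $U$ and $W$, defined on subspaces of $\bE$ and $\bF$. After $k$ calls, these subspaces have dimension at most $3k+1$, and the ranges lie in $\bE_{k\nu}$ and $\bF_{k\nu}$. Initially $U$ is defined on $\{0\}$, and $W$ is the identity on $\R b\subset\bF_0$.

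Let $(x,y)$ be the next query. Extend $U$ isometrically to $x$, and $W$ to $y$, keeping the ranges in $\bE_{k\nu}$ and $\bF_{k\nu}$. This is possible because these two spaces have dimension greater than $3k+1$. By \eqref{eq:chain},
\[
AUx\in\bF_{(k+1)\nu},\qquad A^\top Wy\in\bE_{(k+1)\nu},\qquad\proj_\cK(Ux)\in\bE_{(k+1)\nu}.
\]
Extend the inverse isometries $W^{-1}$ and $U^{-1}$ to these three vectors, and return their images as the answer. Each domain has gained at most three dimensions, so the invariant is preserved.

\paragraph{The output} When the method outputs $(x,y)$, extend $U$ once more so that $Ux\in\bE_{N\nu}$. Then complete $U$ and $W$ to orthogonal maps. All the answers given are the true answers for the rotated program, whose only primal solution is $U^\top\bar x$. At least $n/2$ of the $\xi$-coordinates of $Ux$ vanish, while each $\xi$-coordinate of $\bar x$ is at least $Dn\delta/2$. Hence
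\[
\|x-U^\top\bar x\|=\|Ux-\bar x\|\ge\sqrt{\frac n2}\cdot\frac{Dn\delta}2=\frac{3\epsilon}{2\sqrt2}>\epsilon .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
It remains to choose the parameters.

\paragraph{Case (i)} Let $\Gamma:=r^3/(9\sqrt\kappa D^2\epsilon)$. The assumptions give $\Gamma\ge\sqrt{D/\epsilon}$ and $D/\epsilon\ge192000>e^{12}$. So $\ln\Gamma\ge\frac12\ln(D/\epsilon)\ge6$. Take
\[
\theta=5\gamma,\qquad\rho=r,\qquad m=\Big\lfloor\frac{D^2}{2r^2}\Big\rfloor,\qquad\ell=\Big\lfloor\frac{\ln\Gamma}{3\theta}\Big\rfloor,\qquad\eta=\frac1{\sqrt{2n}},\qquad\nu=1 .
\]
Then $m\ge D^2/(4r^2)$ and $\ell\ge\ln\Gamma/(6\theta)\ge1/\theta$. In particular $n\theta\ge1$, so the first two conditions in \eqref{eq:conditions} hold. Also $\chi\le\eta^2=1/(2n)$.

For the third condition, note that $\theta\le1/2$. Thus $1-\theta\ge e^{-2\theta}$ and $\sum_{i\ge0}(1-\theta)^{2i}\le1/\theta$, which give
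\[
\omega\ge r\sqrt{5/\kappa}\;e^{-2\theta\ell}.
\]
On the other hand, $\theta\ell\le e^{\theta\ell}\le\Gamma e^{-2\theta\ell}$, and hence
\[
\frac{135\gamma\epsilon\sqrt n}\eta=27\sqrt2\,\epsilon m\,\theta\ell\le\frac{20\epsilon D^2}{r^2}\,\Gamma e^{-2\theta\ell}=\frac{20}{9}\,\frac r{\sqrt\kappa}\,e^{-2\theta\ell}.
\]
Since $20/9<\sqrt5$, the third condition holds. Lemma~\ref{lem:rotation} now gives
\[
\cN(\kappa,D,r,\epsilon)>\frac{m\ell}2\ge\frac12\cdot\frac{D^2}{4r^2}\cdot\frac{\kappa\ln(D/\epsilon)}{60}.
\]

\paragraph{Case (ii)} Take
\[
\ell=\theta=\eta=1,\qquad m=n=\Big\lfloor\frac{\kappa D}{200\epsilon}\Big\rfloor\ge2,\qquad\rho=\frac D{\sqrt{2n}},\qquad\nu=\lceil\log_2(2n)\rceil .
\]
Here $M=I$, $\omega=\rho$ and $\chi=1/2$. The first two conditions in \eqref{eq:conditions} are immediate. The third reads $135\sqrt2\,\epsilon n\le\kappa D$, which is true. Finally, $\rho\ge10\sqrt{D\epsilon/\kappa}\ge r$. Lemma~\ref{lem:rotation} gives $\cN(\kappa,D,r,\epsilon)>n/(2\lceil\log_2(2n)\rceil)$, as required.
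\end{proof}

\begin{rem}[Being near the optimal set does not help]
In the hard programs, the point $(A^\top b,0)$ is within $\frac D2\|h\|\le3\epsilon$ of the optimal pair $(\bar x,0)$, which is not strictly complementary. The whole cost in Theorem~\ref{thm:lower} is thus spent on reducing the error from $3\epsilon$ to $\epsilon$. So closeness to $\bar z$ in the local bound of \cite{DLY} cannot be replaced by closeness to $\Zs$ while keeping the same condition number.
\end{rem}

\section{A matching upper bound via restarts and extrapolation}\label{sec:upper}
In this section, we show that Theorem~\ref{thm:lower}(i) is tight up to a constant, and that Theorem~\ref{thm:lower}(ii) is tight up to its logarithmic factor. We first describe one epoch of the method.

\paragraph{One epoch} Fix $q=(q_x,q_y)$, and put $\lambda:=1000\kappa$. The PDHG step $T_q(x,y)=(x^+,y^+)$ for the regularized inclusion $0\in\cF(z)+(z-q)/\lambda$, with step size $1/2$, is
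\[
x^+=\frac{\proj_\cK(2x-c-A^\top y+q_x/\lambda)}{2+1/\lambda},\qquad
y^+=\frac{2y+A(2x^+-x)-b+q_y/\lambda}{2+1/\lambda}.
\]
Equivalently,
\begin{equation}\label{eq:osm}
P(z-z^+)\in\cF(z^+)+\frac{z^+-q}\lambda,\qquad P:=\begin{bmatrix}2I&-A^\top\\-A&2I\end{bmatrix},\qquad I\preceq P\preceq3I .
\end{equation}
Starting from $z_0=q$, perform $k:=\lceil250\lambda\rceil$ Halpern steps $z_i=\frac1{i+1}q+\frac i{i+1}T_q(z_{i-1})$. The output of the epoch is
\[
\cS(q):=T_q(z_k)-\lambda P\big(z_k-T_q(z_k)\big).
\]
One evaluation of $\cS$ takes $O(\kappa)$ oracle calls. We have not tried to optimize the constants.

\begin{alg}[Restarted PDHG with escapes]\label{alg:main}
The input is a point $z^0$, the parameters $\kappa$ and $r$, and a tolerance $\tau\ge0$. Set $z\leftarrow z^0$ and repeat the following pass.
\begin{enumerate}
\item Compute $p\leftarrow\cS(z)$ and $p'\leftarrow\cS(p)$. If $\|p'-p\|\le\tau$, return $p'$.
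\item (Escape.) If $\|p'-p\|>\frac12\|p-z\|$, then repeat $p\leftarrow\cS(2p-z)$ for as long as $\|p-z\|\le r/8$.
\item Set $z\leftarrow p$.
\end{enumerate}
\end{alg}

A pass is called an \emph{escape} if the test in step 2 succeeds, and \emph{regular} otherwise. A Halpern step pulls the iterate toward its anchor, whereas an escape pushes it away from the anchor $z$.

\begin{thm}[Upper bounds]\label{thm:upper}
Consider a program in $\cP(\kappa,D,r)$ with center $\bar z$. Let $z^0\in B_D(\bar z)$, for instance $z^0=0$, and let $0<\epsilon\le D$.
\begin{enumerate}
\item[(i)] If $r>0$, Algorithm~\ref{alg:main} with $\tau=\epsilon^2/D$ returns a point within $\epsilon$ of $\Zs$ after $O\big(\kappa(D/r)^2\log(2D/\epsilon)\big)$ oracle calls.
\item[(ii)] If $r>0$, Algorithm~\ref{alg:main} with $\tau=0$ makes at most $64(D/r)^2$ escapes, each of finite length. It either returns an optimal pair, or its iterates $z$ converge to one, with error at most $4D\cdot2^{-k}$ when $k$ passes have followed the last escape.
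\item[(iii)] For any $r\ge0$, iterating $\cS$ from $z^0$ gives a point within $\epsilon$ of $\Zs$ after $O(\kappa D/\epsilon)$ oracle calls.
\end{enumerate}
\end{thm}

Theorems~\ref{thm:lower} and~\ref{thm:upper} together give the following.

\begin{cor}[Exact order of the complexity]\label{cor:exact}
If $\kappa\ge10$, $0<r\le D/2$ and $D/\epsilon\ge300\kappa(D/r)^6$, then
\[
\cN(\kappa,D,r,\epsilon)=\Theta\big(\kappa(D/r)^2\log(D/\epsilon)\big)
\]
with absolute constants. In particular, for such $\kappa$ and $r$, if $\cN(\kappa,D,r,\epsilon)\le f+g\ln(D/\epsilon)$ for all small $\epsilon$, with $f$ and $g$ independent of $\epsilon$, then $g\ge\kappa(D/r)^2/480$.
\end{cor}

\begin{rem}[One program versus the class]
By Proposition~\ref{prop:class}(a), Theorem~\ref{thm:upper} applies from any starting point to any program with strict complementarity and QFV, once $D$ is taken large enough. By part (ii), on each fixed program the method eventually halves its error bound every $O(\kappa)$ calls. Corollary~\ref{cor:exact} shows that, for large $D/r$, the time at which this regime begins cannot be bounded in terms of $\kappa$, $D$ and $r$ alone.
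\end{rem}

\subsection{Proof of Theorem~\ref{thm:upper}}
The analysis uses only two properties of an epoch. Their proof is deferred to Appendix~\ref{app:epoch}.

\begin{prop}[One epoch]\label{prop:epoch}
For a program in $\cP(\kappa,D,r)$ with center $\bar z$,
\begin{align}
\|\cS(q)-z'\|&\le\|q-z'\|&&\text{for all $q$ and all }z'\in\Zs,\label{eq:S1}\\
\|\cS(q)-\bar z\|^2&\le\|q-\bar z\|^2-500\,d(\cS(q))^2&&\text{for all }q\in B_D(\bar z).\label{eq:S2}
\end{align}
\end{prop}

Taking $z'=\proj_{\Zs}(q)$ in \eqref{eq:S1} and iterating, we get
\begin{equation}\label{eq:S3}
d(\cS^k(q))\le d(q)\quad\text{and}\quad\|\cS^k(q)-q\|\le2d(q)\qquad(k\ge1).
\end{equation}

When the iteration stalls at error $d$, inequality \eqref{eq:S2} guarantees a decrease of only order $d^2$ in the squared distance to the center. The next lemma is the main step of the proof. It shows that logarithmically many doublings raise this decrease to order $r^2$. Each doubling has a quadratic cost. The depth pays for the part of this cost that is parallel to $\aff\Zs$, and the growth pays for the orthogonal part.

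\begin{lem}[Escape]\label{lem:escape}
Suppose $r>0$ and an escape starts from $z\in B_D(\bar z)$. Let $\sigma:=\|p'-p\|>0$ be the value computed in step 1. Then the loop in step 2 stops after at most $2(\log_2(D/\sigma))_+$ repetitions, at a point $p$ with
\[
\|p-\bar z\|^2\le\|z-\bar z\|^2-r^2/64 .
\]
\end{lem}

\begin{proof}
Define $q_0:=z$, $p_j:=\cS(q_j)$, $q_{j+1}:=2p_j-z$ and $e_j:=p_j-z$. The loop stops at the first index $J$ with $\|e_J\|>r/8$. By \eqref{eq:S3} and the test in step 2,
\begin{equation}\label{eq:seed}
d(p_0)\ge\sigma/2,\qquad d(z)\le\|p_0-z\|+d(p_0)\le2\sigma+d(p_0)\le5d(p_0).
\end{equation}

\paragraph{Gain and cost} Define
\[
\phi_j(z'):=\sum_{i=0}^j2^{j-i}\big(\|q_i-z'\|^2-\|p_i-z'\|^2\big),\qquad H_j:=\phi_j(\bar z),\qquad Q_j:=\sum_{i=0}^j2^{j-i}\|e_i\|^2,
\]
with $H_{-1}=Q_{-1}=0$. Since $p_j$ is the midpoint of $z$ and $q_{j+1}$, the parallelogram law gives
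\[
\|z-z'\|^2-\|q_{j+1}-z'\|^2=2\big(\|z-z'\|^2-\|p_j-z'\|^2\big)-2\|e_j\|^2 .
\]
By induction on $j$, it follows that for every $z'$,
\begin{align}
\|z-z'\|^2-\|p_j-z'\|^2&=\phi_j(z')-2Q_{j-1},\label{eq:idp}\\
\|z-z'\|^2-\|q_{j+1}-z'\|^2&=2\phi_j(z')-2Q_j.\label{eq:idq}
\end{align}
By \eqref{eq:S1}, $\phi_j$ is nonnegative on $\Zs$, and $H_{j+1}\ge2H_j$. By \eqref{eq:S2} and \eqref{eq:seed}, $H_0\ge125\sigma^2>0$.

\paragraph{The parallel component} Let $\Pi$ be the orthogonal projection onto the linear subspace parallel to $\aff\Zs$. By \eqref{eq:idp}, $\phi_j$ is affine with gradient $2e_j$. By \eqref{eq:depth}, it is nonnegative on $B_r(\bar z)\cap\aff\Zs$. Hence
\begin{equation}\label{eq:par}
\|\Pi e_j\|\le\frac{H_j}{2r}.
\end{equation}
Suppose $\|e_i\|\le r/8$ for all $i\le j$. Since $2^{j-i}\le H_j/H_i$,
\begin{equation}\label{eq:parsum}
\sum_{i=0}^j2^{j-i}\|\Pi e_i\|^2\le H_j\sum_{i=0}^j\min\Big\{\frac{H_i}{4r^2},\frac{r^2}{64H_i}\Big\}\le\frac{H_j}4 .
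\end{equation}
For the last step, use the first expression in the minimum when $H_i\le r^2/4$, and the second otherwise. In each of the two groups, the terms are at most $1/16$ and consecutive terms differ by a factor of at least two, in the same direction. So each group sums to at most $1/8$.

\paragraph{The orthogonal component} The map $I-\Pi$ vanishes on differences of optimal pairs. Hence $\|(I-\Pi)e_i\|\le d(z)+d(p_i)$, and \eqref{eq:seed} gives
\[
\|(I-\Pi)e_i\|^2\le50\,d(p_0)^2+2\,d(p_i)^2 .
\]
Suppose $q_0,\dots,q_j\in B_D(\bar z)$. Then \eqref{eq:S2} gives $H_j\ge500\sum_{i\le j}2^{j-i}d(p_i)^2$. Therefore
\begin{equation}\label{eq:orthsum}
\sum_{i=0}^j2^{j-i}\|(I-\Pi)e_i\|^2\le100\cdot2^jd(p_0)^2+2\sum_{i=0}^j2^{j-i}d(p_i)^2\le\frac{102}{500}H_j\le\frac{H_j}4 .
\end{equation}

\paragraph{Length of the escape} Let $j<J$, where $J=\infty$ is allowed for now, and suppose $q_0,\dots,q_j\in B_D(\bar z)$. Adding \eqref{eq:parsum} and \eqref{eq:orthsum} gives $Q_j\le H_j/2$. By \eqref{eq:idq},
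\[
\|z-\bar z\|^2-\|q_{j+1}-\bar z\|^2\ge H_j .
\]
So $q_{j+1}\in B_D(\bar z)$ and $H_j\le D^2$. By induction, these conclusions hold for every $j<J$. Since $H_j\ge2^jH_0\ge2^{j+1}\sigma^2$, we obtain $J\le2(\log_2(D/\sigma))_+$.

\paragraph{Progress of the escape} We now know that $q_0,\dots,q_J\in B_D(\bar z)$. So \eqref{eq:par} and \eqref{eq:orthsum} apply with $j=J$, and
\[
\frac{r^2}{64}<\|e_J\|^2\le\frac{H_J^2}{4r^2}+\frac{H_J}4 .
\]
This forces $H_J>r^2/32$. Finally, by \eqref{eq:idp},
\[
\|z-\bar z\|^2-\|p_J-\bar z\|^2=H_J-2Q_{J-1}\ge H_J-H_{J-1}\ge\frac{H_J}2>\frac{r^2}{64}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
First let $r>0$. By \eqref{eq:S1}, a regular pass does not increase $\|z-\bar z\|^2$. By Lemma~\ref{lem:escape}, an escape decreases it by at least $r^2/64$. So $z$ stays in $B_D(\bar z)$, and there are at most $64(D/r)^2$ escapes. The quantity $\|\cS(z)-z\|$ is always at most $2D$, and each regular pass at least halves it. Moreover, \eqref{eq:S2} gives
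\begin{equation}\label{eq:stop}
500\,d(\cS(q))^2\le\|q-\bar z\|^2-\|\cS(q)-\bar z\|^2\le2D\|\cS(q)-q\|\qquad\text{for }q\in B_D(\bar z).
\end{equation}

\paragraph{Part (i)} A run of consecutive regular passes has length at most $\log_2(2D/\tau)$. An escape has $\sigma>\tau$, so it uses at most $2+2\log_2(D/\tau)$ epochs. The algorithm therefore stops after $O((D/r)^2\log(2D/\epsilon))$ epochs. By \eqref{eq:stop} with $q=p$, its output satisfies $500\,d(p')^2\le2D\tau=2\epsilon^2$.

\paragraph{Part (ii)} If the algorithm stops, its output is optimal by \eqref{eq:stop}. Otherwise, all passes after the last escape are regular, and they move $z$ by at most $2D,D,D/2,\dots$. So the iterates converge with the stated error. The limit is optimal by \eqref{eq:stop}.

\paragraph{Part (iii)} Now let $r\ge0$. Put $z^k:=\cS^k(z^0)$ and $d_k:=d(z^k)$. Summing \eqref{eq:S2} and using \eqref{eq:S3}, we get
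\[
500\,k\,d_{2k}^2\le\|z^k-\bar z\|^2-\|z^{2k}-\bar z\|^2\le2D\|z^k-z^{2k}\|\le4Dd_k .
\]
Hence $d_k\le D/k$ implies $d_{2k}\le D/(2k)$. Since $d_1\le D$, we have $d_k\le D/k$ whenever $k$ is a power of two. So at most $2D/\epsilon$ epochs are needed.
\end{proof}

\section{Conclusions}\label{sec:conclusion}
We have determined how far the local bound $O(\kappa\log(1/\epsilon))$ for strictly complementary conic programs extends to distant starting points. For deterministic methods based on matrix-vector products and cone projections, in unrestricted dimension and at high accuracy, linear convergence survives, and the worst-case complexity is multiplied by a factor of order exactly $(D/r)^2$. Without a bound on the depth, no dimension-free linear rate survives. Three questions remain open: whether the lower bounds hold for randomized methods, whether they hold for explicitly given cones such as the semidefinite cone, and whether the logarithm in Theorem~\ref{thm:lower}(ii) can be removed.

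\appendix
\section{Proof of Proposition~\ref{prop:class}}\label{app:class}
\paragraph{Part (a)} We use two results of \cite{DLY}, with their penalty parameter set to one. The first is the quadratic growth of the augmented Lagrangians \cite[Section 3.1]{DLY}. Under strict complementarity and QFV, it gives for each compact set an $\alpha>0$ such that all $(x,y,s)$ in that set with $x\in\cK$ and $s\in\cK^*$ satisfy
\[
\ip{\bar s}{x}+\tfrac12\|Ax-b\|^2\ge\tfrac\alpha2\dist^2(x,\Xs),\qquad
\ip{\bar x}{s}+\tfrac12\|c+A^\top y-s\|^2\ge\tfrac\alpha2\dist^2(y,\Ys).
\]
The second \cite[Section 4.1]{DLY} is that $G_1(z;\bar z)$ is the sum of the two left-hand sides, minimized over $s\in\cK^*$.

The minimizer $s=\proj_{\cK^*}(c+A^\top y-\bar x)$ is bounded for $z\in B_{2D}(\bar z)$. So $G_1(z;\bar z)\ge\frac\alpha2d(z)^2$ on this ball for some $\alpha>0$. Since $G_\gamma$ is nonincreasing in $\gamma$, inequality \eqref{eq:growth} holds with $\gamma=\min\{1,\alpha\}$.

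Next, $\Xs=\{x\in\cC_{\bar s}:Ax=b\}$ and $\Ys=\{y:c+A^\top y\in\cC^*_{\bar x}\}$. Hence every $(x,y)\in\aff\Zs$ satisfies $Ax=b$, $x\in\aff\cC_{\bar s}$ and $c+A^\top y\in\aff\cC^*_{\bar x}$. By strict complementarity, such a pair is optimal if it is close enough to $\bar z$. This is \eqref{eq:depth} for some $r\in(0,D]$.

\paragraph{Part (b)} We argue as in \cite[Section 4.1]{DLY}. For $v\in\cF(z)$ and $z'\in\cK\times\bF$, we have $L(x,y')-L(x',y)\le\ip{v}{z-z'}$. Therefore
\[
G_\gamma(z;\bar z)\le\max_{z'}\ \ip{v}{z-z'}-\frac\gamma2\|z'-\bar z\|^2=\ip{v}{z-\bar z}+\frac{\|v\|^2}{2\gamma}.
\]
Together with \eqref{eq:growth}, this gives \eqref{eq:opgrowth}.

Now let $z\in B_{r/2}(\bar z)$ and $\tilde z:=\proj_{\Zs}(z)$. Then $\|\tilde z-\bar z\|\le r/2$, so $2\tilde z-\bar z\in\Zs$ by \eqref{eq:depth}. Monotonicity gives $\ip{v}{z-2\tilde z+\bar z}\ge0$, that is,
\[
\ip{v}{z-\bar z}\le2\ip{v}{z-\tilde z}\le2\|v\|\,d(z).
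\]
Substituting into \eqref{eq:opgrowth} yields $d(z)\le(2+\sqrt5)\kappa\|v\|\le5\kappa\|v\|$.\qed

\section{Proof of Proposition~\ref{prop:epoch}}\label{app:epoch}
\paragraph{Accuracy of the inner loop} By \eqref{eq:osm} and monotonicity, $T_q$ is nonexpansive in the norm $\|z\|_P=\ip{z}{Pz}^{1/2}$. Its fixed point is $p_\star:=(I+\lambda\cF)^{-1}(q)$. For the Halpern iteration of a nonexpansive map, \cite[Theorem 2.1]{Lieder} states that
\[
\|z_k-T_q(z_k)\|_P\le\frac{2\|q-p_\star\|_P}{k+1}.
\]
Put $p:=T_q(z_k)$ and $e:=\lambda P(z_k-p)$. By \eqref{eq:osm}, there is $v\in\cF(p)$ with
\[
e=\lambda v+p-q,\qquad\cS(q)=p-e=q-\lambda v .
\]
Thus $p=(I+\lambda\cF)^{-1}(q+e)$, and so $\|p-p_\star\|\le\|e\|$. Since $P\preceq3I$,
\[
\|e\|\le\frac{6\lambda}{k+1}\|q-p_\star\|\le\frac1{41}\big(\|q-p\|+\|e\|\big).
\]
Hence $\|e\|\le\|q-p\|/40$.

\paragraph{Proof of \eqref{eq:S1}} For any $z'$, expanding the squares gives
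\begin{align}
\|q-z'\|^2-\|\cS(q)-z'\|^2&=2\lambda\ip{v}{p-z'}+\|q-p\|^2-\|e\|^2\notag\\
&\ge2\lambda\ip{v}{p-z'}+\tfrac9{10}\|q-p\|^2 .\label{eq:hpe}
\end{align}
For $z'\in\Zs$, the inner product is nonnegative by monotonicity. This proves \eqref{eq:S1}.

\paragraph{Proof of \eqref{eq:S2}} Let $q\in B_D(\bar z)$. By \eqref{eq:hpe} with $z'=\bar z$, we have $\|q-p\|\le2D$. So $\|p-\bar z\|\le\|\cS(q)-\bar z\|+\|e\|\le2D$, and \eqref{eq:opgrowth} applies to $p$ and $v$. Using $\lambda=1000\kappa$ and $\|\lambda v\|\le2\|q-p\|$, we find
\begin{align*}
500\,d(\cS(q))^2\le1000\,d(p)^2+1000\|e\|^2
&\le2\lambda\ip{v}{p-\bar z}+\frac{\|\lambda v\|^2}{1000}+\frac58\|q-p\|^2\\
&\le2\lambda\ip{v}{p-\bar z}+\tfrac9{10}\|q-p\|^2 .
\end{align*}
Comparing with \eqref{eq:hpe} at $z'=\bar z$ proves \eqref{eq:S2}.\qed

\end{document}
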